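\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\intr}{\mathrm{int}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\str}{\mathrm{star}}
\newcommand{\sm}{\setminus}
\def\st{\,|\,}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hspace*{\stretch{1}}$\square$\medskip}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}

\begin{document}
\title{Piecewise Linear Functions on $3$-Polytopes and Minimal Differences of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider all ways of writing a continuous piecewise linear function on a polytope as a convex function minus a nonnegative convex function. We prove that, in dimension at most three, some pointwise minimal decomposition is piecewise linear. In dimension three other minimal decompositions can have infinitely many pieces, but every Lipschitz one is a limit of piecewise linear minimal ones.
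\end{abstract}

\section{Introduction}

This paper asks whether a function with finitely many pieces has a minimal representation with finitely many pieces. Let $P\subset\R^d$ be a full-dimensional polytope and let $h:P\to\R$ be {\em piecewise linear}, that is, continuous with finitely many affine pieces. A function $g:\intr(P)\to\R$ is {\em admissible} (for $h$) if both terms of
$$h=(g+h)-g$$
are convex. Subtracting a constant preserves admissibility, so minimality requires a normalization. Given a convex piecewise linear function $f$, we call $g$ {\em $f$-minimal} if it is admissible, $g\geq f$, and no other admissible function lies between $f$ and $g$. The competing functions are not required to be piecewise linear.

\begin{theorem}\label{thm:main}
Let $P\subset\R^d$ be a full-dimensional polytope with $d\leq 3$, and let $h,f$ be piecewise linear on $P$, with $f$ convex. For every Lipschitz admissible function $g_0\geq f$, every $x_0\in P$ and every $\eta>0$, there is a piecewise linear $f$-minimal function $g$ such that
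$$g(x)\leq g_0(x)+\eta\|x-x_0\|^2\quad\mbox{for all }x\in\intr(P).$$
\end{theorem}

Piecewise linear admissible functions always exist \cite{KS}. For instance, one can take a large multiple of the sum of the distances to the hyperplanes that separate the pieces of $h$. Subtracting a supporting affine function at $x_0$, we get $g_0\geq0$ with $g_0(x_0)=0$. So for $d\leq3$, every $h$ has a piecewise linear $0$-minimal function vanishing at a prescribed point.

The theorem is also a density statement. If $g_0$ is itself $f$-minimal, then $g\to g_0$ locally uniformly as $\eta\to0$. Indeed, the functions $g$ are convex and uniformly bounded, and each of their limits is admissible and lies between $f$ and $g_0$.

\medskip
For convex sets the corresponding question is settled. Basu, Cornu\'ejols and Zambelli \cite{BCZ} show that a closed convex neighborhood of the origin has a least sublinear representation, which for a polyhedron is a finite maximum of linear functions. In the nonconvex case one uses differences. Normalized minimal decompositions go back to Hartman \cite{Har}, and their homogeneous counterparts are the minimal pairs of compact convex sets \cite{PU}. Decompositions with few pieces, which are minimal in a different sense, are studied in \cite{BGH}.

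The closest earlier result is due to Grzybowski \cite{Grz}: in $\R^3$, {\em every} minimal pair equivalent to a pair of polytopes consists of polytopes. After dehomogenization this corresponds to two variables. With three variables such a regularity statement is false.

\begin{prop}\label{prop:example}
For $d=3$ there are $P$, $h$ and a Lipschitz admissible function $g_0\geq0$ such that no admissible function between $0$ and $g_0$ is piecewise linear.
\end{prop}

By Zorn's lemma, some $0$-minimal function is then not piecewise linear. The example also shows that Theorem~\ref{thm:main} fails for $\eta=0$. A suitable minimal function therefore has to be constructed. We lower a strongly convex admissible function at constant speed, and repair each failure of convexity at the moment it is uncovered. Every repair is forced by the earlier ones, which gives minimality. The main work is to show that only finitely many repairs occur.

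\medskip
Theorem~\ref{thm:main} has a consequence for pairs of unbounded sets, the setting of Grzybowski and Urba\'nski \cite{GU}. Consider closed convex sets with a common recession cone $V$. Two pairs $(A,B)$, $(C,D)$ are {\em equivalent} if $A+D=B+C$. The pair $(C,D)$ is {\em $0$-minimal} if $0\in D$ and no other equivalent pair $(C',D')$ satisfies $C'\subseteq C$ and $0\in D'\subseteq D$.

\begin{theorem}\label{thm:sets}
Let $A,B\subset\R^n$, $2\leq n\leq4$, be polyhedra with the same pointed, full-dimensional recession cone. Then $(A,B)$ is equivalent to a $0$-minimal pair of polyhedra.
\end{theorem}

To see this, let $P$ be a base of the polar cone of $V$, let $h$ be the difference of the support functions of $A$ and $B$ on $P$, and apply Theorem~\ref{thm:main} with $f=0$. The functions $g+h$ and $g$ determine the support functions of $C$ and $D$.

\medskip
We do not settle the case $d\geq4$. Nor do we decide whether every pair of bounded polytopes in $\R^4$ is equivalent to a pair of polytopes that is minimal without normalization.

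Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and Section~\ref{sec:example} proves Proposition~\ref{prop:example}. Section~\ref{sec:cuts} gives a consequence for cutting planes.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $\ri$ for relative interior and $\alpha^+=\max\{\alpha,0\}$, and we identify linear functions with vectors. We use one elementary fact repeatedly: a continuous function on an open convex set is convex if it is locally convex outside finitely many affine subspaces of codimension at least two. This holds because every segment is a limit of segments that avoid those subspaces.

The first lemma handles a single repair. It is a version of Grzybowski's theorem \cite{Grz} with a lower bound and a restricted domain. We need both features, so we give a proof.

\begin{lemma}\label{lem:local}
Let $T\subseteq\R^d$, $d\leq3$, be a full-dimensional polyhedral cone. Let $h_0$ be piecewise linear and positively homogeneous on $T$, and let $a$ be a maximum of finitely many linear functions. Suppose $\tau$ is minimal among the positively homogeneous functions on $\intr(T)$ that are admissible for $h_0$ and at least $a$. Then $\tau$ is a maximum of finitely many linear functions.
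\end{lemma}

\begin{proof}
We may assume $d=3$ by adding dummy variables, since a convex function between $a$ and $\tau$ cannot depend on them. We may also assume that $\tau$ is not linear. Put $U=\intr(T)$.

Subdivide $T$ into pointed polyhedral cones on which $h_0$ is linear. Let $W_1,\ldots,W_m$ be the two-dimensional cones across which $h_0$ is not convex. We call them {\em walls}. Near $\ri(W_i)$, $h_0$ is a linear function minus $\langle v_i,\cdot\rangle^+$, where $v_i$ is normal to $W_i$ and its sign is ours to choose. Thus a convex function $\chi$ is admissible exactly when $\chi-\langle v_i,\cdot\rangle^+$ is locally convex along $\ri(W_i)$ for each $i$. For a set of indices $I$, let
$$H_I=\sum_{i\in I}\langle v_i,\cdot\rangle^+ .$$

Consider subgradients of $\tau$ at points of $\ri(W_i)$ tending to a nonzero point of a given boundary ray of $W_i$. Their finite limits lie on one line parallel to $v_i$, because the restriction of $\tau$ to $\ri(W_i)$ is determined by a convex function of one variable. Let $E$ be the union of these lines, of the linear functions defining $a$, and of the lines through those functions parallel to the $v_i$.

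We will show that every gradient of $\tau$ lies in $E+\sum_i\{-v_i,0,v_i\}$, a set covered by finitely many lines. This suffices. A line contains at most two gradients, since wherever a proper convex combination of two linear minorants equals $\tau$, both are subgradients.

Suppose the claim fails at a point of differentiability $u_0\neq0$. Subtract $\nabla\tau(u_0)$ from $\tau$ and $a$. Then $\tau(u_0)=0$, $\nabla\tau(u_0)=0$, and, whatever the signs of the $v_i$,
\begin{equation}\label{eq:E}
\textstyle\sum_{i\in J}v_i\notin E\quad\mbox{for every set }J.
\end{equation}
In particular $u_0$ lies on no wall. Choose the signs so that $\langle v_i,u_0\rangle\leq0$. We will lower $\tau$ at $u_0$, contradicting minimality.

Let $Y$ be a plane complementary to $u_0$. For $y\in Y\sm\{0\}$, the {\em meridian} of $y$ is $\{y+\lambda u_0\st\lambda\in\R\}\cap U$. We say that it goes down as $\lambda$ decreases. For $u$ on a meridian, let $I(u)$ be the set of indices $i$ such that $\langle v_i,u_0\rangle<0$ and $[u_0,u]$ meets $\ri(W_i)$. Define
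$$G(u)=\tau(u)-H_{I(u)}(u).$$
Along each meridian, $G$ is convex and tends to $0$ as $\lambda\to+\infty$. Hence it is nonnegative, and nondecreasing downwards.

\smallskip
{\em Step 1: $G$ does not vanish on a meridian that is a whole line.} Suppose it does, and let $I$ index the walls that this meridian crosses. Then $T=\R^3$ and $\tau(-u_0)=H_I(-u_0)$. On any meridian meeting all the sets $\ri(W_i)$, $i\in I$, the function $\tau-H_I$ is convex, tends to $0$ upwards, and has asymptotic slope $0$ downwards. So it vanishes there.

If $I=\emptyset$, this gives $\tau=0$, which we excluded. Otherwise $\tau=H_I$ on the open wedge $\bigcap_{i\in I}(\ri(W_i)+\R u_0)$. This wedge contains points of some $\ri(W_i)$ tending to a boundary ray of $W_i$, which contradicts~\eqref{eq:E}.

\smallskip
{\em Step 2: a convex function near one meridian.} Fix a meridian. Let $u^*\in T$ be the lowest point in the closure of the zeros of $G$ on it, and let $u^*=u_0$ if there are no zeros. Put $\Sigma=[u_0,u^*]$. Let $I$ consist of the $i$ with $\langle v_i,u_0\rangle<0$ and $\Sigma\cap\ri(W_i)\neq\emptyset$.

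Choose an open convex cone $\Omega\supset\Sigma$ so thin that $\Omega\cap v_i^\perp\subset\ri(W_i)$ for $i\in I$. Then $q=\tau-H_I$ is convex on $\Omega\cap U$. Since $q(u_0)=0$ and $\nabla q(u_0)=0$, it is nonnegative. It vanishes on $\Sigma\cap U$, and its linear minorants $z$ satisfy
\begin{equation}\label{eq:small}
\langle z,u_0\rangle\leq0,\qquad\mbox{and}\qquad z\to0\ \mbox{ whenever }\ \langle z,u_0\rangle\to0 .
\end{equation}
We claim that, for $\Omega$ thin enough and $\varepsilon>0$ small enough,
\begin{equation}\label{eq:others}
\langle z,u_0\rangle<-\varepsilon\quad\mbox{for all }j\notin I,\ w\in\Omega\cap\ri(W_j),\ z\in\partial q(w).
\end{equation}
Otherwise, by~\eqref{eq:small}, there are points of some $\ri(W_j)$, $j\notin I$, that tend to a point $w\in\Sigma$ and carry subgradients of $q$ tending to $0$. If $w$ is on a boundary ray of $W_j$, this contradicts~\eqref{eq:E}. If $w\in\ri(W_j)$, then $\langle v_j,u_0\rangle=0$, so $\Sigma$ enters $W_j$ through a boundary ray. As $0$ is a subgradient of $q$ along $\Sigma\cap U$, this also contradicts~\eqref{eq:E}.

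\smallskip
{\em Step 3: lowering $\tau$.} For $u$ on any meridian, define
$$\delta(u)=\sup\{\mu\varepsilon+G(u)-G(u-\mu u_0)\st\mu\geq0,\ u-\mu u_0\in U\}\geq0 .$$
Let $V\subset Y$ be a narrow open sector around the point $y$ of the fixed meridian. We define a convex cone $C\subset\Omega\cap U$ as follows. If $u^*\notin U$, let $C=(V+\R u_0)\cap U$. If $u^*\in U$, choose a point $w$ of the meridian, in a direction just below $u^*$, with $q(w)=G(w)>0$. Let $C=\{y'+\lambda u_0\st y'\in V,\ \lambda\geq\lambda_1(y')\}$, where $\lambda_1$ is linear and $w$ is on the bottom of $C$. For narrow $V$ and small $\varepsilon$, the downward slope of $q$ exceeds $\varepsilon$ just above this bottom. In both cases there is a constant $\kappa$ such that $\mu\leq\kappa\|u\|$ whenever $u$ and $u-\mu u_0$ lie in $C$.

Let $N$ be the set of points of $C$ where $q$ has a subgradient $z$ with $\langle z,u_0\rangle\geq-\varepsilon$. It is closed in $(V+\R u_0)\cap U$, lies in $\intr(C)$, and meets each meridian of $V$ in an upper portion. By~\eqref{eq:others} it misses $\ri(W_j)$ for $j\notin I$. So along each such meridian, $G=q$ on $N$ and slightly below $N$. It follows that $\delta=0$ below $N$, and that on $C$
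$$\tau-\delta=\tilde q+H_I,\qquad \tilde q(u)=\inf\{q(u-\mu u_0)-\mu\varepsilon\st\mu\geq0,\ u-\mu u_0\in C\}.$$
The function $\tilde q$ is finite and convex, being a partial infimum of a convex function. Hence $\tau-\delta$ is locally admissible at the points of $N$. Near the other points of $(V+\R u_0)\cap U$ it equals $\tau$.

\smallskip
{\em Step 4: the lower bound is kept.} Let $\ell$ be a linear function defining $a$. Then $\ell\leq H_I$ on $\Sigma$. If the inequality is strict on $\Sigma$, then $\ell\leq\tau-\delta$ on $C$ for thin $\Omega$ and small $\varepsilon$, because $\tilde q(u)\geq-\kappa\varepsilon\|u\|$.

Suppose instead that $\ell(w)=H_I(w)$ for some $w\in\Sigma$. Then $\ell=z+p$, where $p\in\partial H_I(w)$ and $z$ is a linear minorant of $q$. For $w\in U$ this is the sum rule for subgradients. For $w=u^*\notin U$, the function $H_I$ equals a linear function $p$ near $w$. The convex function $q-z$ is nonnegative near $w$ and tends to $0$ at $w$ along $\Sigma$, so it is nonnegative on all of $\Omega\cap U$.

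At most one of the planes $v_i^\perp$, $i\in I$, contains $w$. So $z\neq0$ by~\eqref{eq:E}, and $\langle z,u_0\rangle<0$ by~\eqref{eq:small}. For $\varepsilon\leq-\langle z,u_0\rangle$ we get $\tilde q\geq z$, and therefore $\tau-\delta\geq z+p=\ell$ on $C$.

\smallskip
Finitely many sectors $V$ cover $Y\sm\{0\}$, so one $\varepsilon$ works for all meridians. If $-u_0\in U$, then $\delta=0$ near $-u_0$. For $\lambda$ near $1$ and $y\to0$ we have $\delta(y+\lambda u_0)=\varepsilon\lambda+O(\|y\|)$. The upper bound holds because the relevant $\mu$ are at most $\lambda+O(\|y\|)$. The lower bound follows by taking $\mu=\lambda-\Lambda\|y\|$ with $\Lambda$ a large constant.

Thus $\delta$ extends continuously to $U$, with $\delta(u_0)=\varepsilon$. The function $\tau-\delta$ is positively homogeneous and admissible, lies between $a$ and $\tau$, and differs from $\tau$. This is the desired contradiction.
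\end{proof}

The next lemma uses the pigeonhole argument of Hilbert's cube lemma \cite{Hil}.

\begin{lemma}\label{lem:walk}
Let $Z\subset\R^m$ be finite. Consider sequences of distinct points whose consecutive differences lie in $Z$, and in which no point is a convex combination of the others. The lengths of these sequences are bounded.
\end{lemma}

\begin{proof}
For each $r$, every long enough sequence contains a set $y+\{0,z_1\}+\cdots+\{0,z_r\}$ with all $z_i\neq0$. Indeed, if length $N$ suffices for $r$, then among $|Z|^N+1$ disjoint blocks of length $N$, two are distinct translates of each other. This gives the statement for $r+1$.

Take $r=m+1$ and a nontrivial relation $\sum\gamma_iz_i=0$. The point $y'=y+\sum_{\gamma_i<0}z_i$ is a convex combination of the points $y'+\mathrm{sign}(\gamma_i)z_i$ with $\gamma_i\neq0$. All of them belong to the sequence, a contradiction.
\end{proof}

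We now set up the construction. Fix a polyhedral complex with union $P$ such that $h$ is affine on each cell. For $u\in P$, let $F(u)$ be the cell with $u\in\ri(F(u))$. For a cell $F$, the set $\str(F)=\{u\st F(u)\supseteq F\}$ is open in $P$. Let $T_u$ be the tangent cone of $P$ at $u$, and let $h_u=h'(u;\cdot)$ be the directional derivative. Then
$$h(x)=h(u)+h_u(x-u)\quad\mbox{for }x\in\str(F(u)).$$
A continuous convex function $\varphi$ on $P$ is {\em good} at $u$ if $\varphi+h$ is convex on a neighborhood of $u$ in $P$. A maximum of finitely many functions that are good at $u$ is good at $u$.

Extend $g_0$ continuously to $P$ and let $M(x)=g_0(x)+\eta\|x-x_0\|^2$. This function is good everywhere, and
\begin{equation}\label{eq:strong}
M(u)+M'(u;x-u)\leq M(x)-\eta\|x-u\|^2\quad\mbox{for all }u,x\in P.
\end{equation}

Start with $\varphi_0=f$. At stage $k\geq0$ we have a convex piecewise linear function $\varphi_k$. If it is good everywhere, stop. Otherwise let $u_k$ minimize $M-\varphi_k$ over the compact set where $\varphi_k$ is not good, and let $t_k$ be the minimum.

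For $t<t_k$, the function $\max\{\varphi_k,M-t\}$ is good everywhere, since at each point either both terms are good or the second is strictly larger. In the limit, $\psi_k=\max\{\varphi_k,M-t_k\}$ is admissible. Put $a_k=\varphi_k'(u_k;\cdot)$. The derivative of $\psi_k$ at $u_k$ is $\max\{a_k,M'(u_k;\cdot)\}$, and it is admissible for $h_{u_k}$. By Zorn's lemma there is a minimal positively homogeneous function $\tau_k$, admissible for $h_{u_k}$, with
\begin{equation}\label{eq:between}
a_k\leq\tau_k\leq\max\{a_k,M'(u_k;\cdot)\}.
\end{equation}
By Lemma~\ref{lem:local} it is piecewise linear, and~\eqref{eq:between} extends by continuity to all of $T_{u_k}$. Define
$$c_k(x)=\varphi_k(u_k)+\tau_k(x-u_k),\qquad\varphi_{k+1}=\max\{\varphi_k,c_k\}.$$
The function $c_k$ is good on $\str(F(u_k))$. By~\eqref{eq:strong} and~\eqref{eq:between},
\begin{equation}\label{eq:key}
c_k(x)\leq\max\{\varphi_k(x),\ M(x)-t_k-\eta\|x-u_k\|^2\}\quad\mbox{for all }x\in P.
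\end{equation}

The following lemma says that later stages never disturb a repair.

\begin{lemma}\label{lem:kept}
We have $0\leq t_0\leq t_1\leq\cdots$ and $\varphi_k\leq M$ for all $k$. For $j>k$, $\varphi_j=c_k$ on a neighborhood of $u_k$ in $P$.
\end{lemma}

\begin{proof}
Since $f\leq M$, we have $t_0\geq0$. By~\eqref{eq:key}, $\varphi_{k+1}$ equals $\psi_k$, and so is good, on the open set where $\varphi_{k+1}>M-t_k$. Hence $t_{k+1}\geq t_k$. Now~\eqref{eq:key} gives $\varphi_k\leq M$ by induction.

The last assertion holds for $j=k+1$ because $\tau_k\geq a_k$. If it holds for $j$, then $\varphi_j$ is good at $u_k$, so $u_j\neq u_k$. Therefore
$$M(u_k)-t_j-\eta\|u_k-u_j\|^2<M(u_k)-t_k=\varphi_j(u_k).$$
By~\eqref{eq:key}, $c_j\leq\varphi_j$ near $u_k$, which proves the assertion for $j+1$.
\end{proof}

To prove termination we follow individual affine functions. A {\em piece} of a piecewise linear function is an affine function equal to it on a nonempty open set. A piece of $c_k$ is {\em new} if it exceeds $\varphi_k(u_k)+a_k(\cdot-u_k)$ somewhere on $P$. Let $X_0$ be the set of pieces of $f$, and obtain $X_{k+1}$ by adding the new pieces of $c_k$ to $X_k$. Then $\varphi_k=\max X_k$, and each stage adds at least one function. By Lemma~\ref{lem:kept}, a new piece remains a piece of every later $\varphi_j$.

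We say that $\ell\in X_k$ is {\em settled} on a cell $F$ at stage $k$ if $\ell\leq\chi\leq\varphi_k$ for some convex piecewise linear function $\chi$ that is good on $\str(F)$. We have
\begin{equation}\label{eq:settled}
\begin{array}{l}
\mbox{if $j>k$, $\ell\in X_j$ and $\ell(u_k)=\varphi_k(u_k)$,}\\
\mbox{then $\ell$ is settled on $F(u_k)$ at stage $j$.}
\end{array}
\end{equation}
Indeed $\ell\leq c_k$ near $u_k$ by Lemma~\ref{lem:kept}, hence on $P$ by homogeneity, and we can take $\chi=c_k$.

Since $\varphi_k$ is not good at $u_k$, the cell $F=F(u_k)$ has dimension at most $d-1$. If it has dimension $d-1$, then $u_k\in\intr(P)$, and near $\ri(F)$ the function $h$ is an affine function minus $v_F^+$. Here $v_F\neq0$ is an affine function that vanishes on $F$ and depends only on $F$.

\begin{lemma}\label{lem:parent}
Let $\ell'$ be a new piece of $c_k$ and let $F=F(u_k)$. There is a function $\ell\in X_k$ such that $\ell(u_k)=\varphi_k(u_k)$, $\ell$ is not settled on $F$ at stage $k$, and $\ell'=\ell$ on $\aff(F)$. It can be chosen so that, if $\dim F=d-1$ and $\ell\notin X_0$, then $\ell'-\ell=\pm v_F$.
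\end{lemma}

\begin{proof}
Translate so that $u_k=0$ and $\varphi_k(0)=0$, and let $L$ be the linear span of $F$. The cone $T_0$ is invariant under $L$, and $h_0$ is linear along $L$. For each $\ell\in X_k$ with $\ell(0)=0$, we define a positively homogeneous function $\tau_\ell$, admissible for $h_0$, with $\ell\leq\tau_\ell\leq\tau_k$.

If $\ell$ is settled on $F$ by a function $\chi$, take $\tau_\ell=\chi'(0;\cdot)$, which is at most $a_k$. Otherwise take
$$\tau_\ell(y)=\inf_{l\in L}\,\big(\tau_k(y+l)-\ell(l)\big).$$
Both $\tau_\ell$ and $\tau_\ell+h_0$ are partial infima of convex functions, and $\tau_\ell(y+l)=\tau_\ell(y)+\ell(l)$ for $l\in L$. If $\dim F=d-1$, it follows that
$$\tau_\ell=\max\{\ell-\alpha v_F,\ \ell+\beta v_F\},\qquad\alpha,\beta\geq0,\quad\alpha+\beta\geq1 .$$
In this case we decrease $\alpha$ and $\beta$ until $\alpha+\beta=1$, which preserves admissibility.

By minimality, $\tau_k=\max_\ell\tau_\ell$. So $\ell'$ equals some $\tau_\ell$ on an open set. As $\ell'$ is new, this $\ell$ is not settled. Hence $\ell'=\ell$ on $L$. If $\dim F=d-1$ and $\ell\notin X_0$, then $\ell$ is a piece of $\varphi_{k+1}\geq\tau_\ell$. This forces $\alpha=0$ or $\beta=0$, and so $\ell'-\ell=\pm v_F$.
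\end{proof}

We fix one such $\ell$ for each $\ell'$ and call it the {\em parent} of $\ell'$.

\begin{lemma}\label{lem:finite}
The construction stops after finitely many stages.
\end{lemma}

\begin{proof}
Suppose not. By~\eqref{eq:settled}, a function is a parent in at most one stage for each cell, so it has finitely many children. K\H{o}nig's lemma gives an infinite sequence $\ell_0,\ell_1,\ldots$ in which $\ell_{i-1}$ is the parent of $\ell_i$. For $i\geq1$, let $k_i$ be the stage that creates $\ell_i$, and put $w_i=u_{k_i}$, $s_i=t_{k_i}$ and $F_i=F(w_i)$.

We first show that
\begin{equation}\label{eq:time}
s_{i+1}-s_i\geq\eta\|w_{i+1}-w_i\|^2 .
\end{equation}
By~\eqref{eq:between} and the theorem of the alternative for convex inequalities (\cite{Rock}, Theorem~21.1), the linear part of $\ell_i$ is at most $(1-\theta)a_{k_i}+\theta M'(w_i;\cdot)$ on $T_{w_i}$, for some $\theta\in[0,1]$. Since $\ell_i$ is new, $\theta>0$. By~\eqref{eq:strong},
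$$\ell_i(x)\leq(1-\theta)\varphi_{k_i}(x)+\theta\big(M(x)-s_i-\eta\|x-w_i\|^2\big).$$
At $x=w_{i+1}$ we have $\ell_i(x)=M(x)-s_{i+1}\geq\varphi_{k_i}(x)$. This gives~\eqref{eq:time}.

The numbers $s_i$ are bounded by $\max_P(M-f)$, so $\|w_{i+1}-w_i\|\to0$. Let $w$ be an accumulation point of the $w_i$, and let $Q=F(w)$. There are arbitrarily long runs of consecutive indices $i$ with $w_i\in\str(Q)$. Within a run every $F_i$ contains $Q$, so all the $\ell_i$ agree on $\aff(Q)$.

We claim that a cell $F$ with $\dim F\leq\dim Q+1$ occurs at most once in a run. Suppose $F_i=F_j=F$ with $i<j$. The function $\ell_{j-1}-\ell_i$ vanishes on $Q$, which is $F$ or a facet of $F$. So on $\ri(F)$ it is identically zero or has a constant strict sign. It is nonnegative at $w_j$, where $\ell_{j-1}$ attains $\varphi_{k_j}$. It is nonpositive at $w_i$, where $\ell_i$ attains $\varphi_{k_j}$ by Lemma~\ref{lem:kept}. Hence $\ell_{j-1}(w_i)=\ell_i(w_i)=\varphi_{k_i}(w_i)$. By~\eqref{eq:settled}, $\ell_{j-1}$ is settled on $F$ at stage $k_j$. This is impossible for the parent of $\ell_j$, and the claim follows.

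Since $d\leq3$, the claim applies to every cell of dimension at most $d-2$. Thus there are arbitrarily long runs in which all $F_i$ have dimension $d-1$. By Lemma~\ref{lem:parent}, consecutive differences of the $\ell_i$ in such a run belong to the finite set of functions $\pm v_F$. These $\ell_i$ are distinct pieces of one convex function $\varphi_j$, so none is a convex combination of the others. This contradicts Lemma~\ref{lem:walk}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main}.} By Lemma~\ref{lem:finite} the construction ends with a piecewise linear function $g=\varphi_N$ that is good everywhere, hence admissible. By Lemma~\ref{lem:kept}, $f\leq g\leq M$.

Let $\tilde g$ be admissible with $f\leq\tilde g\leq g$. We show by induction that $\tilde g\geq\varphi_k$ for all $k$. This holds for $k=0$. If it holds for some $k<N$, then Lemma~\ref{lem:kept} gives
$$\varphi_k\leq\tilde g\leq c_k\quad\mbox{near }u_k .$$
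In particular $\tilde g(x)\to\varphi_k(u_k)$ as $x\to u_k$. For $y\in\intr(T_{u_k})$, the quotients
$$\frac{\tilde g(u_k+\lambda y)-\varphi_k(u_k)}{\lambda}$$
decrease to a limit as $\lambda\downarrow0$. The limit is positively homogeneous in $y$, admissible for $h_{u_k}$, and between $a_k$ and $\tau_k$. By minimality it equals $\tau_k$. Convexity of $\tilde g$ now gives $\tilde g\geq c_k$ on $\intr(P)$, so $\tilde g\geq\varphi_{k+1}$. Hence $\tilde g=g$, and $g$ is $f$-minimal.\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}\label{sec:example}

We use positively homogeneous functions of $(x_1,x_2,y_1,y_2)\in\R^4$ and restrict them to an affine hyperplane. Let $L=100$. Let $\tau_1$ be the maximum of the linear functions
\begin{align*}
&\pm Lx_1+\Big(L-s-\frac2s\Big)x_2+sy_1+\frac{y_2}{s},&&2\leq s\leq6,\\
&\pm Lx_1-\Big(L-s-\frac1{3s}\Big)x_2+sy_1+\frac{y_2}{s},&&1\leq s\leq2,
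\end{align*}
let $\tau_2$ be the maximum of
$$\Big(L-t-\frac1t\Big)x_1\pm Lx_2-\frac{y_1}{t}-ty_2,\qquad1\leq t\leq6,$$
and put $\tau=\max\{\tau_1,\tau_2\}$. Two of these linear functions that differ only in the sign $\pm$ form a {\em pair}. Consider the points
\begin{align*}
u^+(t)&=(0,\ t+1/(2t),\ t,\ 1/t),&&1\leq t\leq3,\\
u^-(t)&=(0,\ -t-3/t,\ t,\ 1/t),&&3\leq t\leq6,\\
u^0(s)&=(s+1/s,\ 0,\ -1/s,\ -s),&&1\leq s\leq6 .
\end{align*}
Their nonnegative multiples fill three two-dimensional polyhedral cones $U^+$, $U^-$ and $U^0$. We evaluate $\tau_1$ and $\tau_2$ at these points with the identity
$$ts+\frac1{ts}-\Big(t+\frac1{kt}\Big)\Big(s+\frac ks\Big)=-\Big(\frac{kt}s+\frac s{kt}\Big),\qquad k=2,\ \tfrac13,\ 1.$$
The right-hand side is at most $-2$, with equality only for $s=kt$. We find that $\tau_1=\tau_2$ on the three cones, and that the maximum is attained by exactly the following functions:
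\begin{itemize}
\item at $u^+(t)$, one function of $\tau_2$ with parameter $t$, and the pair with $s=2t$ in the first family of $\tau_1$;
\item at $u^-(t)$, one function of $\tau_2$ with parameter $t$, and the pair with $s=t/3$ in the second family of $\tau_1$;
\item at $u^0(s)$, the functions of $\tau_1$ with parameter $s$ and sign $+$, and the pair of $\tau_2$ with $t=s$.
\end{itemize}
In the first two cases, the only translate of $[-L,L]e_1$ contained in $\partial\tau$ is the segment joining the listed pair, since the remaining function has $x_1$-coefficient in $(-L,L)$. In the third case the same holds with $e_2$ and $x_2$.

At $(0,0,1,1)$ every linear function of $\tau_1$ exceeds every linear function of $\tau_2$, and at $(0,0,-1,-1)$ the reverse holds. Choose narrow three-dimensional polyhedral cones $N^\pm$ near the first direction, with nonzero points in $\{x_1=0,\ \pm x_2>0\}$. Choose $N^0$ near the second direction, with nonzero points in $\{x_2=0,\ x_1>0\}$. Put $W^\pm=U^\pm+N^\pm$ and $W^0=U^0+N^0$. These cones meet only at the origin. We have $\tau_1>\tau_2$ on $\ri(W^\pm)$, and $\tau_2>\tau_1$ on $\ri(W^0)$.

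Write each of the three cones as $W=\{x_i=0,\ \phi_W\leq0\}$, where $\phi_W$ is the maximum of facet-defining linear functions independent of $x_i$. Scale these functions so that no difference of two of them is a multiple of $x_1$ or of $x_2$. Define
$$h=\sum_W\max\{\phi_W,\,-L|x_i|\}.$$
The term of $W$ is locally convex off $W$ and equals $-L|x_i|$ near $\ri(W)$. So $\tau$ is admissible. Near a generic point of $W$ the other two terms are linear. Hence the subdifferential of any admissible function contains a translate of $[-L,L]e_i$ at generic points of $W$, and by closedness at all nonzero points of $W$.

For large $\gamma$, the hyperplane $\gamma x_1+y_1+y_2=1$ meets every ray of the three cones. Let $P$ be a polytope in this hyperplane containing the three sections in its relative interior. We identify functions on $P$ with their homogeneous extensions.

Let $f$ be the function of $\tau_2$ with $t=1$ and sign $+$. Let $g$ be admissible with $f\leq g\leq\tau$. Then $g=\tau$ at $u^+(1)$, so $\partial g\subseteq\partial\tau$ there, and $\partial g$ contains the pair with $s=2$. This gives $g=\tau$ at $u^0(2)$, so $\partial g$ contains there the pair with $t=2$. The argument repeats along the orbit of
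$$t\mapsto\begin{cases}2t&\mbox{if }t\leq3,\\ t/3&\mbox{if }t>3.\end{cases}$$
The orbit is infinite, because no positive power of $2$ is a power of $3$. Each function obtained is an extreme point of a subdifferential of $g$. Hence $g$ is not piecewise linear, and $g_0=\tau-f$ has the required property.\hfill$\square$

\section{An application to cutting planes}\label{sec:cuts}

The least sublinear function of \cite{BCZ} turns a convex set with no feasible point in its interior into a formula for cut coefficients. For a nonconvex constraint, such a set is commonly obtained from a concave underestimator \cite{Ser}. A decomposition into convex functions provides one.

Let $S=\{x\in P\st h(x)\leq0\}$ be nonempty. Let $x_0\in\intr(P)$ satisfy $h(x_0)>0$, and suppose that $h$ equals an affine function $\lambda$ near $x_0$. If $g\geq0$ is admissible and $g(x_0)=0$, then $\lambda$ supports the convex function $g+h$ at $x_0$. So $\lambda-g$ is a concave underestimator of $h$ that is exact at $x_0$. Among underestimators of this form, the undominated ones are exactly those for which $g$ is $0$-minimal.

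For $d\leq3$, Theorem~\ref{thm:main} provides an undominated one with $g=\max\{\ell_1,\ldots,\ell_p\}$. The polyhedron $K=\{x\st\ell_i(x)\leq\lambda(x),\ i=1,\ldots,p\}$ has $x_0$, and no point of $S$, in its interior. After deleting redundant inequalities, the least sublinear function representing $K-x_0$ is, by \cite{BCZ},
$$\psi(r)=\max_i\ \frac{\langle\nabla\ell_i-\nabla\lambda,\ r\rangle}{\lambda(x_0)-\ell_i(x_0)} .$$
Thus $\sum_j\psi(r^j)s_j\geq1$ holds whenever $s\geq0$ and $x_0+\sum_jr^js_j\in S$. The set $K$ need not be a maximal $S$-free set. The conclusion is that, for a constraint in at most three variables, an undominated decomposition can always be chosen so that its cut is given by a finite formula.

\end{document}
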